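\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\proof}{\noindent{\em Proof: }}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\tL}{\mathrm{L}}
\newcommand{\tU}{\mathrm{U}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}
\title{\bf Distributionally Robust Nurse Staffing:\\ A Short Route to the Exact Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryu and Jiang proved that their distributionally robust nurse staffing model has an exact mixed-integer reformulation. It has exponentially many constraints in general, and they reduced it to a compact mixed-integer linear program for one pool, disjoint pools, and chained pools. We give a short proof of this result whose only outside tool is linear programming duality. The general reformulation comes from labeling each hospital unit by the cheapest source from which it can obtain a nurse. The compact reformulation comes from rounding fractional labels with one common threshold. The latter argument does not look at the pool structure, so it replaces the three special cases by a single formulation that is exact for arbitrary pools. We also recover their convex hull theorem by a one-paragraph construction.
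\end{abstract}

\section{Introduction}\label{sec:intro}
A hospital fixes its nurse staffing levels long before it learns how many nurses a shift will need and how many will report for work. On the day, it covers shortages with cross-trained nurses from float pools and then with costly temporary nurses. Ryu and Jiang~\cite{RJ} modeled this decision as a two-stage distributionally robust nurse staffing (DRNS) problem, in which the support and the mean of the attendance depend on the staffing levels.

Their main theorem recasts (DRNS) exactly as a mixed-integer program~\cite[Theorem~2]{RJ}.\footnote{Statement numbers refer to the revised arXiv text of~\cite{RJ}, in which the cost of a temporary nurse depends on the unit. Our comments on particular formulas refer to that text only.} With $J$ hospital units, this program has $(J+1)!$ cuts. For three pool structures they replace the cuts by polynomially many constraints and obtain a compact mixed-integer linear program (MILP)~\cite[Propositions~4--6]{RJ}. Here we prove the theorem and its compact form by elementary arguments, and we find that the compact form needs no assumption on the pools.

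\subsection{Literature Review}
Staffing a single unit under endogenous absenteeism was analyzed in~\cite{GSS}. The multi-unit robust model and the results that we reprove are due to~\cite{RJ}. That paper relaxes the second stage by total unimodularity, dualizes it, and classifies the extreme points of the dual polyhedron by a case analysis. It then translates these points into binary vectors and back, and bounds the moment multipliers by subdifferential calculus. For one pool and for disjoint pools, it proves a convex hull theorem through a decomposition algorithm, whose invariants and termination take several pages to verify. For chained pools, where that description of the hull fails, it turns to dynamic programming. The journal version~\cite{RJ25} likewise offers a separation algorithm for general pools and MILPs for special ones.

Order structure is a known source of tractability when only marginal information is available. For example,~\cite{CMNSY} gave a sublattice condition under which worst-case bounds can be computed efficiently, and~\cite{CMOS} computed the worst-case expected maximum flow from a distribution over cuts. Supermodular two-stage problems were treated in~\cite{LQZ}, and submodular ambiguity sets in~\cite{NPR}. Our compact formulation belongs to this line of work, although we use none of its theorems. We are not aware of an earlier compact formulation of (DRNS) for arbitrary pools.

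The devices that we use are classical. Reading dual prices from reachability in a residual graph goes back to~\cite{FF}, and~\cite[Remark~1]{RJ} interprets the prices informally as transfers of shortage between units. Rounding with a common threshold is the quantile coupling; it is closely related to the minimum-cut methods for closures and ordered labels~\cite{Picard,Ishikawa}, and it serves to prove integrality in~\cite{BTV}. In probabilistic terms, the one-pool hull describes the possible laws of a maximum of random variables with given marginals. Ansari~\cite{Ansari} characterizes these laws for general distributions on the line, and we claim no priority for that viewpoint. Finally, the dualization of the moment constraints, the linearization of the staffing levels, and the valid inequalities~\eqref{eq:tail} are taken from~\cite{RJ}; we justify each of them below.

This paper contributes the following.
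\begin{enumerate}
\item We prove the general reformulation from one reachability argument on the integer second stage. It replaces the total unimodularity lemma, the second-stage dual, and the extreme point analysis.
\item We prove the compact reformulation for all pool structures at once, with no convex hull theorem and no dynamic program. For chained pools, $O(J^2)$ inequalities take the place of $O(J^3)$.
\item We prove the convex hull theorem directly, and we correct an index range in the closed form that accompanies it.
\end{enumerate}
Section~\ref{sec:model} recalls the model, Section~\ref{sec:general} derives the general reformulation, Section~\ref{sec:tractable} makes it compact, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendices.

\medskip
\noindent{\bf Notation}: Tildes mark random variables and hats mark their realizations. We write $[n]:=\{1,\ldots,n\}$, $[m,n]_\Z:=\{m,\ldots,n\}$, and $[x]_+:=\max\{x,0\}$. Unless restricted, the indices $i$, $j$, and $q$ range over $[I]$, $[J]$, and $[Q]$. By LP duality we mean that a feasible linear program with finite value and its dual both attain their optima, and that the two values agree.

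\section{Distributionally Robust Nurse Staffing}\label{sec:model}
There are $J$ units and $I$ pools. The nurses of pool $i$ can serve a non-empty set $P_i\subseteq[J]$ of units, and $J(i):=\max P_i$. A temporary nurse in unit $j$ costs $c_j\ge0$. We number the units so that
\[
0=:c_0\le c_1\le\cdots\le c_J .
\]
If $\hat w_j$ nurses show up in unit $j$, $\hat y_i$ show up in pool $i$, and the demand is $\hat d$, then the second-stage cost is
\begin{subequations}\label{eq:V}
\begin{align}
V(\hat w,\hat y,\hat d):=\min_{z,x,e}\ &\sum_j c_jx_j\\
\text{s.t. }&\sum_{i:\,j\in P_i}z_{ij}+x_j-e_j=\hat d_j-\hat w_j,\quad\forall j,\label{eq:balance}\\
&\sum_{j\in P_i}z_{ij}\le\hat y_i,\quad\forall i,\label{eq:pool}\\
&z_{ij},\,x_j,\,e_j\in\Z_+ .
\end{align}
\end{subequations}
Here $z$ assigns the pool nurses, $x$ counts the temporary nurses, and $e$ counts the surplus.

The staffing levels $(w,y)$ are chosen from the set $X$ of non-negative integer vectors with $w^\tL\le w\le w^\tU$, $y^\tL\le y\le y^\tU$, and $(w,y)\in R$, where $R$ is given by mixed-integer linear constraints. The ambiguity set $\mathcal D(w,y)$ consists of the distributions of $(\tilde w,\tilde y,\tilde d)$ on
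\[
\Xi:=\prod_j[0,w_j]_\Z\times\prod_i[0,y_i]_\Z\times\prod_j[d_j^\tL,d_j^\tU]_\Z
\]
that satisfy $\mathbb E[\tilde w_j]=f_j(w_j)$, $\mathbb E[\tilde y_i]=g_i(y_i)$, and $\mathbb E[\tilde d_j^{\,q}]=\mu_{jq}$ for all $i,j,q$. The functions $f_j$ and $g_i$ are arbitrary. The model is
\[
(\textbf{DRNS}):\qquad\min_{(w,y)\in X}\ \sum_jc^{\mathrm w}_jw_j+\sum_ic^{\mathrm y}_iy_i+\sup_{\mathbb P\in\mathcal D(w,y)}\mathbb E_{\mathbb P}\bigl[V(\tilde w,\tilde y,\tilde d)\bigr].
\]
We work under the same hypothesis as~\cite{RJ}.
\begin{assumption}\label{as}
$\mathcal D(w,y)\neq\emptyset$ for every $(w,y)\in X$.
\end{assumption}

\section{Solution Approach: General Pool Structure}\label{sec:general}
A \emph{labeling} is a vector $a\in\mathcal L:=\prod_j[0,j]_\Z$. It gives pool $i$ the label $a(P_i):=\max_{j\in P_i}a_j$. One may think of $a_j$ as the cheapest unit to which a shortage in unit $j$ can be passed by moving pool nurses, with $a_j=0$ if a spare nurse can absorb it. This reading leads directly to a formula for the second stage.

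\begin{lemma}\label{lem:label}
For every $(\hat w,\hat y,\hat d)\in\Xi$,
\begin{equation}\label{eq:label}
V(\hat w,\hat y,\hat d)=\max_{a\in\mathcal L}\Bigl\{\sum_jc_{a_j}(\hat d_j-\hat w_j)-\sum_ic_{a(P_i)}\hat y_i\Bigr\}.
\end{equation}
\end{lemma}
\proof Given in Appendix~\ref{apx:label}.\qed

For a fixed labeling, the expression in~\eqref{eq:label} separates over the uncertain quantities. Attach multipliers $\gamma_j$, $\lambda_i$, $\rho_{jq}$ to the moment constraints, and define
\begin{subequations}\label{eq:coef}
\begin{align}
A_{jk}&:=[-c_kw_j-\gamma_jw_j]_++\max_{d\in[d_j^\tL,d_j^\tU]_\Z}\Bigl\{c_kd-\sum_q\rho_{jq}d^q\Bigr\},&&k\in[0,j]_\Z,\\
B_{ik}&:=[-c_ky_i-\lambda_iy_i]_+,&&k\in[0,J(i)]_\Z,\\
\Phi&:=\max_{a\in\mathcal L}\Bigl\{\sum_jA_{j,a_j}+\sum_iB_{i,a(P_i)}\Bigr\},\label{eq:Phi}\\
\Psi&:=\sum_jf_j(w_j)\gamma_j+\sum_ig_i(y_i)\lambda_i+\sum_{j,q}\mu_{jq}\rho_{jq}.
\end{align}
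\end{subequations}

\begin{proposition}\label{prop:dual}
Under Assumption~\ref{as}, for every $(w,y)\in X$,
\[
\sup_{\mathbb P\in\mathcal D(w,y)}\mathbb E_{\mathbb P}\bigl[V(\tilde w,\tilde y,\tilde d)\bigr]=\min_{\gamma,\lambda,\rho}\ (\Psi+\Phi),
\]
and some minimizer has $\gamma_j\in[-c_j,0]$ and $\lambda_i\in[-c_{J(i)},0]$ for all $i$ and $j$.
\end{proposition}
\proof Given in Appendix~\ref{apx:dual}.\qed

What remains is to write this in the variables of~\cite{RJ}. First, fix any $M\ge c_J$. For $\ell\in[w_j^\tU-w_j^\tL]$ in the first line and $\ell\in[y_i^\tU-y_i^\tL]$ in the second, impose the McCormick inequalities~\cite{McC} on ordered binary variables:
\begin{equation}\label{eq:mc}
\begin{aligned}
&u_{j\ell}\in\{0,1\},&&u_{j1}\ge u_{j2}\ge\cdots,&&|\varphi_{j\ell}|\le Mu_{j\ell},&&|\varphi_{j\ell}-\gamma_j|\le M(1-u_{j\ell}),\\
&v_{i\ell}\in\{0,1\},&&v_{i1}\ge v_{i2}\ge\cdots,&&|\nu_{i\ell}|\le Mv_{i\ell},&&|\nu_{i\ell}-\lambda_i|\le M(1-v_{i\ell}).
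\end{aligned}
\end{equation}
With $\Delta_{j\ell}:=f_j(w_j^\tL+\ell)-f_j(w_j^\tL+\ell-1)$ and $\delta_{i\ell}:=g_i(y_i^\tL+\ell)-g_i(y_i^\tL+\ell-1)$, substitute
\begin{equation}\label{eq:sub}
\begin{aligned}
w_j&=w_j^\tL+\textstyle\sum_\ell u_{j\ell},&y_i&=y_i^\tL+\textstyle\sum_\ell v_{i\ell},\\
\gamma_jw_j&=\gamma_jw_j^\tL+\textstyle\sum_\ell\varphi_{j\ell},&\lambda_iy_i&=\lambda_iy_i^\tL+\textstyle\sum_\ell\nu_{i\ell},\\
f_j(w_j)\gamma_j&=f_j(w_j^\tL)\gamma_j+\textstyle\sum_\ell\Delta_{j\ell}\varphi_{j\ell},\qquad&g_i(y_i)\lambda_i&=g_i(y_i^\tL)\lambda_i+\textstyle\sum_\ell\delta_{i\ell}\nu_{i\ell}.
\end{aligned}
\end{equation}
This makes $\Psi$ linear, and it makes $A_{jk}$ and $B_{ik}$ convex and piecewise linear.

Second, take variables $t_{jk}$ for $k\in[0,j]_\Z$ and $s_{ik}$ for $k\in[0,J(i)]_\Z$, and read them as zero for larger $k$. Let $\mathcal H$ be the set of binary vectors $(t,s)$ with
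\begin{subequations}\label{eq:H}
\begin{align}
&\textstyle\sum_{k\ge0}t_{jk}=1,\quad\sum_{k\ge0}s_{ik}=1,&&\forall j,\ \forall i,\label{eq:one}\\
&s_{ik}\le\textstyle\sum_{j\in P_i}t_{jk},&&\forall i,\ \forall k\in[J(i)],\label{eq:cover}\\
&s_{ik}+t_{j\ell}\le1,&&\forall i,\ \forall j\in P_i,\ 1\le k<\ell\le j,\label{eq:above}\\
&t_{jk}\le\textstyle\sum_{\ell\ge1}s_{i\ell},&&\forall i,\ \forall j\in P_i,\ \forall k\in[j].\label{eq:zero}
\end{align}
\end{subequations}
By~\eqref{eq:one}, each unit and each pool selects one label. By~\eqref{eq:above} and~\eqref{eq:zero}, no unit has a label above that of a pool containing it. By~\eqref{eq:cover}, a positive pool label is attained by a unit of the pool. Thus $\mathcal H$ consists exactly of the \emph{indicator vectors} of labelings: $t_{jk}=1$ iff $a_j=k$, and $s_{ik}=1$ iff $a(P_i)=k$.

\begin{theorem}[Ryu and Jiang]\label{thm:main}
Under Assumption~\ref{as}, (DRNS) has the same optimal value and the same optimal staffing levels as the following program, read with the substitutions~\eqref{eq:sub}:
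\begin{subequations}\label{eq:mip}
\begin{align}
\min_{u,v,\varphi,\nu,\gamma,\lambda,\rho,\theta}\ &\sum_jc^{\mathrm w}_jw_j+\sum_ic^{\mathrm y}_iy_i+\Psi+\theta\\
\text{s.t. }&\eqref{eq:mc},\quad(w,y)\in R,\\
&\theta\ge\sum_j\sum_{k=0}^jA_{jk}t_{jk}+\sum_i\sum_{k=0}^{J(i)}B_{ik}s_{ik},\quad\forall(t,s)\in\mathcal H.\label{eq:cuts}
\end{align}
\end{subequations}
\end{theorem}
\proof Given in Appendix~\ref{apx:main}.\qed

This is~\cite[Theorem~2]{RJ}, with the restriction $R$ displayed explicitly. There $t_{j0}$, $s_{i0}$, $A_{j0}$, $B_{i0}$ are called $r_j$, $p_i$, $c^{\mathrm r}_j$, $c^{\mathrm p}_i$, and for $k\ge1$ the coefficients $A_{jk}$, $B_{ik}$ are called $c^{\mathrm t}_{jk}$, $c^{\mathrm s}_{ik}$.

\section{Tractable Cases: Every Pool Structure}\label{sec:tractable}
The structures treated in~\cite{RJ} are one pool ($I=1$ and $P_1=[J]$), pairwise disjoint pools, and chained pools (the sets $P_i$ are the edges of a cycle through all units). We first handle arbitrary pools and then return to these three.

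\subsection{Arbitrary Pools}
Because $y_i\ge0$, the coefficient $B_{ik}$ is non-increasing in $k$. Hence $\Phi$ does not change if a pool may take any label that is \emph{at least} $a(P_i)$. The fractional form of this weaker requirement is
\begin{equation}\label{eq:tail}
\sum_{\ell\ge k}t_{j\ell}\le\sum_{\ell\ge k}s_{i\ell},\qquad\forall i,\ \forall j\in P_i,\ \forall k\in[j].
\end{equation}
In~\cite{RJ} these inequalities are added to~\eqref{eq:H}. We use them in place of~\eqref{eq:cover}--\eqref{eq:zero}, and set
\[
\mathcal S:=\{(t,s)\ge0:\ \eqref{eq:one},\ \eqref{eq:tail}\}.
\]
For an indicator vector,~\eqref{eq:tail} says that $a_j\ge k$ implies $a(P_i)\ge k$. So $\mathcal H\subseteq\mathcal S$.

\begin{lemma}\label{lem:round}
For every pool structure, $\displaystyle\Phi=\max_{(t,s)\in\mathcal S}\Bigl\{\sum_{j,k}A_{jk}t_{jk}+\sum_{i,k}B_{ik}s_{ik}\Bigr\}$.
\end{lemma}
\proof Given in Appendix~\ref{apx:round}.\qed

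The dual of this linear program is the compact formulation.

\begin{theorem}\label{thm:compact}
For every pool structure, Theorem~\ref{thm:main} remains true when the cuts~\eqref{eq:cuts} are replaced by the following constraints in new continuous variables $\sigma$, $\tau$, $\pi$:
\begin{subequations}\label{eq:compact}
\begin{align}
\theta&\ge\sum_j\sigma_j+\sum_i\tau_i,\\
\sigma_j&\ge A_{jk}-\sum_{i:\,j\in P_i}\sum_{\ell=1}^k\pi_{ij\ell},&&\forall j,\ \forall k\in[0,j]_\Z,\label{eq:sigma}\\
\tau_i&\ge B_{ik}+\sum_{j\in P_i}\sum_{\ell=1}^{\min\{j,k\}}\pi_{ij\ell},&&\forall i,\ \forall k\in[0,J(i)]_\Z,\label{eq:tau}\\
\pi_{ij\ell}&\ge0,&&\forall i,\ \forall j\in P_i,\ \forall\ell\in[j].\label{eq:pi}
\end{align}
\end{subequations}
With $D:=\max_j(d_j^\tU-d_j^\tL+1)$, system~\eqref{eq:compact} can be written with $O(J^2+J\sum_i|P_i|)$ continuous variables and, apart from sign restrictions, $O(IJ+DJ^2)$ linear constraints. Thus (DRNS) is a compact MILP whose integer variables serve only to describe the staffing levels.
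\end{theorem}
\proof Given in Appendix~\ref{apx:compact}.\qed

\subsection{One Pool and Disjoint Pools}
Theorem~\ref{thm:compact} already covers these structures. The convex hull description in~\cite[Propositions~3 and~5]{RJ} is of independent interest, because it applies to every linear objective. It too has a short proof.

\begin{proposition}[Ryu and Jiang]\label{prop:hull}
If the pools are pairwise disjoint, and in particular if there is one pool, then $\mathrm{conv}(\mathcal H)=\{(t,s)\in\mathcal S:\ \eqref{eq:cover}\}$.
\end{proposition}
\proof Given in Appendix~\ref{apx:hull}.\qed

A closed form for $\Phi$ can be read from~\eqref{eq:Phi} without the hull. Let $\bar A_{jk}:=\max\{A_{j\ell}:0\le\ell\le\min\{j,k\}\}$.

\begin{proposition}\label{prop:closed}
If the pools are pairwise disjoint, then $\Phi=\sum_i\Phi_i+\sum_{j\notin\bigcup_iP_i}\bar A_{jj}$, where
\begin{subequations}
\begin{align}
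\Phi_i&=\max_{k\in[0,J(i)]_\Z}\Bigl\{B_{ik}+\sum_{j\in P_i}\bar A_{jk}\Bigr\}\label{eq:closed1}\\
&=\max\Bigl\{B_{i0}+\sum_{j\in P_i}A_{j0},\ \max_{j^*\in P_i,\ k\in[j^*]}\Bigl(B_{ik}+A_{j^*k}+\sum_{j\in P_i\setminus\{j^*\}}\bar A_{jk}\Bigr)\Bigr\}.\label{eq:closed2}
\end{align}
\end{subequations}
\end{proposition}
\proof Given in Appendix~\ref{apx:closed}.\qed

\noindent{\bf Remark 1 (The label zero)} Expression~\eqref{eq:closed2} is that of~\cite[Theorem~4 and Proposition~5]{RJ}, except that the maximum defining $\bar A_{jk}$ starts there at $\ell=1$. The value $\ell=0$ is needed. Take one pool, $J=2$, $c_1=c_2=1$, $y_1=0$, $w=(0,1)$, $\gamma=(0,-1)$, $\rho=0$, and demands fixed at $(1,0)$. Then $A_{11}=A_{20}=1$ and all other coefficients vanish. So $\Phi=2$, whereas the expression without $\ell=0$ gives $1$. In the corresponding MILPs of~\cite{RJ}, the repair is to make the variables $\chi$ non-negative.

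\subsection{Chained Pools}
For a chain we have $I=J$ and $\sum_i|P_i|=2J$. System~\eqref{eq:compact} then has $O(J^2)$ variables and inequalities, while the longest-path formulation of~\cite[Proposition~6]{RJ} has $O(J^3)$ inequalities. Both counts leave out the constraints that represent $A$ and $B$, which the two formulations share.

As noted in~\cite{RJ}, Proposition~\ref{prop:hull} fails for chains. This does not affect Lemma~\ref{lem:round}, which concerns only objectives that are non-increasing in the pool labels.

\section{Conclusions}\label{sec:conclusion}
Two observations account for the exact reformulations of (DRNS). The marginal cost of a nurse in a unit is that of the cheapest source the unit can reach, and the inner maximization never gains from raising a pool label. The first gave the general reformulation of Ryu and Jiang. The second made it compact, for their three pool structures and for all others. We have not compared the running times of the formulations.

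\begin{appendices}

\section{Proof of Lemma~\ref{lem:label}}\label{apx:label}
\proof Take an optimal solution $(z,x,e)$ of~\eqref{eq:V}. Surplus is free, so we may send every idle pool nurse to some unit of the pool and assume equality in~\eqref{eq:pool}. Let $G(a)$ be the expression maximized in~\eqref{eq:label}. Substituting~\eqref{eq:balance} and~\eqref{eq:pool} gives, for every $a\in\mathcal L$,
\[
V-G(a)=\sum_jc_{a_j}e_j+\sum_i\sum_{k\in P_i}(c_{a(P_i)}-c_{a_k})z_{ik}+\sum_j(c_j-c_{a_j})x_j .
\]
Every term on the right is non-negative. It suffices to find a labeling for which all of them vanish.

Form a directed graph on $[0,J]_\Z$. Draw $j\to0$ if $e_j>0$, and draw $j\to k$ if some pool $i$ containing both units has $z_{ik}>0$. Let $a_j$ be the smallest node reachable from $j$, counting $j$ itself. Then $a\in\mathcal L$, and we check the three sums in turn.
\begin{enumerate}
\item If $e_j>0$, then $a_j=0$.
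\item If $z_{ik}>0$, then every $j\in P_i$ has an arc to $k$, so $a_j\le a_k$. Hence $a_k=a(P_i)$.
\item If $x_j>0$ and $a_j\ne j$, take a simple path from $j$ to $a_j$. For each arc $h\to k$ between units on this path, move one nurse of the corresponding pool from $k$ to $h$. The heads of the arcs are distinct, so $z$ stays non-negative. Decrease $x_j$ by one. At the last unit of the path, hire a temporary nurse if $a_j\ge1$, and decrease the surplus by one if $a_j=0$. The result is feasible, and the cost has changed by $c_{a_j}-c_j\le0$. By optimality, $c_{a_j}=c_j$.\hfill$\Box$
\end{enumerate}

\section{Proof of Proposition~\ref{prop:dual}}\label{apx:dual}
\proof The worst-case expectation is a feasible and bounded linear program in the probabilities of the finitely many points of $\Xi$. By LP duality it equals
\[
\min_{\gamma,\lambda,\rho}\Bigl\{\Psi+\max_{(\hat w,\hat y,\hat d)\in\Xi}\Bigl(V(\hat w,\hat y,\hat d)-\sum_j\gamma_j\hat w_j-\sum_i\lambda_i\hat y_i-\sum_{j,q}\rho_{jq}\hat d_j^{\,q}\Bigr)\Bigr\}.
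\]
Insert~\eqref{eq:label} and exchange the two maxima. For fixed $a$, maximizing over each coordinate of $\Xi$ separately gives $\sum_jA_{j,a_j}+\sum_iB_{i,a(P_i)}$. So the inner maximum is $\Phi$.

For fixed $a$, the variable $\gamma_j$ enters the objective only through $f_j(w_j)\gamma_j+w_j[-c_{a_j}-\gamma_j]_+$. Assumption~\ref{as} gives $0\le f_j(w_j)\le w_j$. Hence this function is non-increasing to the left of the point $-c_{a_j}\in[-c_j,0]$ and non-decreasing to its right. Projecting $\gamma_j$ onto $[-c_j,0]$ therefore does not increase it, whatever $a$ is. The same argument applies to $g_i(y_i)\lambda_i+y_i[-c_{a(P_i)}-\lambda_i]_+$ and the interval $[-c_{J(i)},0]$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}
\proof The first line of~\eqref{eq:sub} is a bijection between the ordered binary vectors $(u,v)$ and the integer staffing levels within their bounds. Fix $(u,v)$ with $(w,y)\in X$. Constraints~\eqref{eq:mc} force $\varphi_{j\ell}=u_{j\ell}\gamma_j$ and $\nu_{i\ell}=v_{i\ell}\lambda_i$, and these products satisfy~\eqref{eq:mc} whenever all $|\gamma_j|,|\lambda_i|\le M$. Hence the other lines of~\eqref{eq:sub} are identities, the last by telescoping, and the minimizer in Proposition~\ref{prop:dual} is feasible. Since $\mathcal H$ is the set of indicator vectors of labelings,~\eqref{eq:cuts} says that $\theta\ge\Phi$. By Proposition~\ref{prop:dual}, the minimum of~\eqref{eq:mip} over the remaining variables is the objective value of $(w,y)$ in (DRNS).\qed

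\section{Proof of Lemma~\ref{lem:round}}\label{apx:round}
\proof The maximum is at least $\Phi$ because $\mathcal H\subseteq\mathcal S$. Conversely, let $(t,s)\in\mathcal S$, draw $\tilde\omega$ uniformly from $[0,1)$, and put
\[
\tilde a_j:=\max\Bigl\{k:\sum_{\ell\ge k}t_{j\ell}>\tilde\omega\Bigr\},\qquad
\tilde b_i:=\max\Bigl\{k:\sum_{\ell\ge k}s_{i\ell}>\tilde\omega\Bigr\}.
\]
Then $\tilde a\in\mathcal L$, $\Pr(\tilde a_j=k)=t_{jk}$, and $\Pr(\tilde b_i=k)=s_{ik}$. By~\eqref{eq:tail}, $\tilde b_i\ge\tilde a(P_i)$. As $B_{ik}$ is non-increasing in $k$,
\[
\sum_{j,k}A_{jk}t_{jk}+\sum_{i,k}B_{ik}s_{ik}
=\mathbb E\Bigl[\sum_jA_{j,\tilde a_j}+\sum_iB_{i,\tilde b_i}\Bigr]
\le\mathbb E\Bigl[\sum_jA_{j,\tilde a_j}+\sum_iB_{i,\tilde a(P_i)}\Bigr]\le\Phi .
\]
\qed

\section{Proof of Theorem~\ref{thm:compact}}\label{apx:compact}
\proof Dualize the linear program in Lemma~\ref{lem:round}, with multipliers $\sigma_j$, $\tau_i$ for~\eqref{eq:one} and $\pi_{ijk}\ge0$ for~\eqref{eq:tail}. The column of $t_{jk}$ gives~\eqref{eq:sigma}, and the column of $s_{ik}$ gives~\eqref{eq:tau}. Thus $\Phi$ is the minimum of $\sum_j\sigma_j+\sum_i\tau_i$ subject to~\eqref{eq:sigma}--\eqref{eq:pi}. So~\eqref{eq:compact} has a solution exactly when $\theta\ge\Phi$, that is, when~\eqref{eq:cuts} holds.

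Each $A_{jk}$ is the sum of a maximum of two affine functions and a maximum of at most $D$ affine functions. Each $B_{ik}$ is a maximum of two affine functions. These maxima occur in~\eqref{eq:compact} only on the smaller side and with coefficient one. We may therefore replace each by a new variable that is bounded below by its affine pieces. There are $O(J^2)$ coefficients $A_{jk}$, $O(IJ)$ coefficients $B_{ik}$, and at most $J\sum_i|P_i|$ variables $\pi$, which gives the stated size.\qed

\section{Proof of Proposition~\ref{prop:hull}}\label{apx:hull}
\proof The right-hand side is convex and contains $\mathcal H$. Let $(t,s)$ belong to it. We construct a random labeling $\tilde a$ on the probability space $[0,1)$ whose expected indicator vector is $(t,s)$. A unit $j$ in no pool receives any random label with law $t_j$. The pools are disjoint, so we may treat each pool $i$ separately. All sets below are finite unions of half-open intervals.

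By~\eqref{eq:cover}, for each $k\ge1$ we can write $s_{ik}=\sum_{j\in P_i}m_{jk}$ with $0\le m_{jk}\le t_{jk}$. Take pairwise disjoint intervals $E_{jk}\subseteq[0,1)$ of lengths $m_{jk}$. Let $\tilde b:=k$ on $\bigcup_jE_{jk}$ and $\tilde b:=0$ elsewhere, so that $\tilde b$ has law $s_i$. For each $j\in P_i$ and for $k=j,j-1,\ldots,1$ in turn, choose a set $T_{jk}$ of length $t_{jk}$ with
\[
E_{jk}\ \subseteq\ T_{jk}\ \subseteq\ \{\tilde b\ge k\}\setminus\bigcup_{\ell>k}T_{j\ell}.
\]
This is possible. The earlier sets $T_{j\ell}$ lie in $\{\tilde b>k\}$, so the set on the right contains $E_{jk}$. Its length is $\sum_{\ell\ge k}s_{i\ell}-\sum_{\ell>k}t_{j\ell}$, which is at least $t_{jk}\ge m_{jk}$ by~\eqref{eq:tail}. Let $\tilde a_j:=k$ on $T_{jk}$ and $\tilde a_j:=0$ elsewhere. Then $\tilde a_j$ has law $t_j$, and $\tilde a_j\le\tilde b$ with equality on every $E_{jk}$. Hence $\tilde a(P_i)=\tilde b$.\qed

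\section{Proof of Proposition~\ref{prop:closed}}\label{apx:closed}
\proof The maximum in~\eqref{eq:Phi} separates over the pools and the units in no pool. Expression~\eqref{eq:closed1} maximizes $B_{ik}+\sum_{j\in P_i}A_{j,a_j}$ over all pairs $(a,k)$ with $a(P_i)\le k\le J(i)$, and the choice $k=a(P_i)$ is best because $B_{ik}$ is non-increasing. Expression~\eqref{eq:closed2} groups the labelings by the value $k=a(P_i)$ and, when $k\ge1$, by a unit $j^*$ that attains it.\qed

\end{appendices}

\end{document}
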